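# A Complexity Threshold for Gradient Descent with Penalty Term for a Recurrent Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a weight penalty converges when it trains a recurrent neuron. However, the known bounds on its cost become exponential in the sequence length $J$ once the recurrent weight $w_0$ exceeds 1. We show that this barrier concerns every algorithm, and we locate it. For one tanh neuron and any fixed penalty coefficient, it is PLS-complete to lower the error of a given weight vector by one percent. This holds even when the relevant sublevel set has no bad stationary point, gradient flow lowers the error by 99 percent in time $O(J)$, and $|w_0|\le 1+J^{\kappa-1}$ throughout that set, for any fixed $\kappa>0$. If instead $|w_0|\le 1+O(\log J/J)$, the same problem is solvable in polynomial time. We also prove an unconditional exponential lower bound for descent along line segments.

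**Keywords:** *recurrent neural networks, gradient descent algorithm, penalty term, exploding gradients, PLS-completeness*

## 1. Introduction

Recurrent neural networks (RNN) process a sequence by feeding their outputs back as inputs, and they are usually trained by gradient methods [1]. Xu, Li and Wu [2, 3] proved convergence of batch training when all weights stay bounded. For a recurrent neuron, Ding and Wang [4] added a penalty term and assumed only a bound on the recurrent weight. They showed that the error decreases and its gradient tends to zero. Their admissible learning rate can be exponentially small in the sequence length, so their theorem leaves open whether the promised descent can be carried out in reasonable time.

The suspected obstacle is the explosion of gradients, discussed by Bengio *et al.* [5]. Horn *et al.* [6] traced narrow valleys of the error surface to roots of polynomials formed from the inputs. Ribeiro *et al.* [7] showed that smoothness constants can grow exponentially outside the contractive region. Allen-Zhu *et al.* [8] obtained polynomial rates for very wide, randomly initialized networks. For diagonal networks, the bounds of Cayci and Eryilmaz [9] turn exponential at a cutoff in the recurrent weight. None of these results excludes a better algorithm beyond the cutoff.

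The available hardness results concern other tasks. Šíma [10] proved that global training of a sigmoidal neuron is NP-hard, which does not limit local descent. Doron-Arad and Mossel [11] related exploding gradients to the hardness of evaluating deep networks with polynomial activations, whereas a tanh neuron is easy to evaluate to high precision. Fearnley *et al.* [12] and Hollender and Zampetakis [13] determined the complexity of finding stationary points of functions given by arbitrary programs. The coexistence of benign landscapes and hardness is also studied in [14].

We show that the neuron of [4], with the tanh activation and a single training sequence, already contains all of polynomial local search. Hardness appears when the recurrent weight may exceed 1 by $J^{\kappa-1}$, and the exponent $-1$ is optimal. The main new tool is an input sequence that makes one neuron compute a prescribed quintic form in its own weights, uniformly in $w_0$ near 1. We also use four known ideas: smooth embeddings of local search [12, 13], approximation by arithmetic circuits [15], quartic encodings of circuits [16], and extraction of Taylor terms from an activation function [17].

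Section 2 fixes the model, Section 3 states the theorems, and Section 4 proves them. Section 5 illustrates the central cancellation.

## 2. Network Structure and Learning Method with Penalty

The neuron has $P$ external inputs and weights $w=(w_0,w')\in\mathbb R\times\mathbb R^P$. Given inputs $\xi^j\in\mathbb R^P$ and targets $O^j$, $1\le j\le J$, its states and error function are

$$\zeta^0=0,\qquad \zeta^j=\tanh(w_0\zeta^{j-1}+w'\cdot\xi^j),\qquad E(w)=\frac12\sum_{j=1}^J(O^j-\zeta^j)^2+\lambda\|w\|^2. \tag{1}$$

Norms are Euclidean. Gradient descent with learning rate $\eta$ is

$$w^{m+1}=w^m-\eta\nabla E(w^m), \tag{2}$$

and gradient flow is $\dot w=-\nabla E(w)$. The weights that beat the zero vector by at least one percent form the set

$$\Omega=\{w:E(w)\le0.99\,E(0)\}.$$

An instance of LOCALOPT consists of Boolean circuits for a neighbor map and a potential, both mapping $\{0,\dots,M-1\}$ to itself. A solution is a node whose neighbor does not have smaller potential. PLS is the class of search problems that reduce to LOCALOPT in polynomial time [13, 18].

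## 3. Main Results

Fix rational numbers $\lambda>0$, $0<\rho\le\frac12$ and $0<\kappa<1$. We use three assumptions, the second with a parameter $\omega\ge0$.

**(A1)** The data are rational, with $\|\xi^j\|\le1$ and $|O^j|\le1$.

**(A2)** $|w_0|\le1+\omega$ on $\Omega$.

**(A3)** A rational vector $\bar w$ with $E(\bar w)\le E(0)/100$ is given, and $\|\nabla E(w)\|^2\ge1/J$ for every $w\in\Omega$ with $E(w)\ge\rho E(\bar w)$.

**Remark.** Assumption (A2) is a quantitative version of the bound on the recurrent weight in [4]. Assumption (A3) excludes local minima, saddles and plateaus from $\Omega$ above the level $\rho E(\bar w)$.

**Theorem 1.** *A polynomial-time algorithm turns any instance of LOCALOPT into a training sequence and a vector $\bar w$ with the following properties.*

*(a) Assumptions (A1)–(A3) hold with $\omega=J^{\kappa-1}$.*

*(b) $E(0)=O(1)$, and $\bar w=(1,2s,0,\dots,0)$, where $s$ depends only on $\rho$.*

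*(c) From any $w^0\in\Omega\cup\{0\}$, iteration (2) with any sufficiently small $\eta$ reaches an error below $\rho E(\bar w)$. Gradient flow does so in time $O(J)$.*

*(d) From any $w$ with $E(w)\le(1-\rho)E(\bar w)$, a solution of the instance can be computed in polynomial time.*

**Theorem 2.** *Consider the problem of finding $w$ with $E(w)\le(1-\rho)E(\bar w)$ under the promise (A1)–(A3).*

*(a) If $\omega=c\ln J/J$ for a constant $c$, gradient descent solves it in polynomial time.*

*(b) If $\omega=J^{\kappa-1}$, it is PLS-complete.*

**Theorem 3.** *There are $c>0$ and arbitrarily long training sequences satisfying (a)–(c) of Theorem 1 with the following property. Every polygonal path in $\Omega$ from a point with $w_0\le1$ to a point with $E(w)\le(1-\rho)E(\bar w)$ has at least $2^{J^c}$ segments.*

Conclusion (c) of Theorem 1 says that gradient descent eventually succeeds. Conclusion (d) says that no polynomial-time method always achieves even a small part of that success, unless every problem in PLS is solvable in polynomial time. By (A3), it is also PLS-hard to find any $w\in\Omega$ with $\|\nabla E(w)\|^2<1/J$. Theorem 3 needs no complexity assumption. It covers all search directions and step lengths, provided the segments stay in $\Omega$.

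These are worst-case results. In the hard instances $P$ grows with $J$, and the inputs have polynomially many digits.

## 4. Proofs

We need six lemmas. Lemma 1 is the usual descent estimate. Lemmas 2–4 encode local search in a polynomial $p$, and Lemma 5 makes the neuron compute it. A run of $n$ zero inputs then amplifies the result by about $w_0^n$. Lemma 6 supplies a final signal that pushes $w_0$ upward, which forces the other weights to decrease $p$.

Let $\ell$ be the size of the search instance. By padding, we may take $\ell$ and $M$ large, with $M$ a power of two. We write poly for a polynomial in $\ell$. The positive constants $C,c$, and those implicit in $\asymp$, depend only on $\lambda,\rho,\kappa$. The symbol $o(1)$ refers to $\ell\to\infty$. A quantity is *negligible* if it is eventually smaller than every inverse power of $\ell$.

**Lemma 1.** *Assume (A1). Let $\alpha\ge\max(1,|w_0|)^J$ on $\{E\le E(w^0)\}$, and let $\eta\le(20J^4\alpha^3+2\lambda)^{-1}$. Then*

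$$E(w^{m+1})\le E(w^m)-\tfrac\eta2\|\nabla E(w^m)\|^2. \tag{3}$$

*One may always take $\alpha=\max(1,E(w^0)/\lambda)^{J/2}$.*

**Proof.** On the sublevel set, $\|\nabla\zeta^j\|\le|w_0|\|\nabla\zeta^{j-1}\|+2\le2J\alpha$. Differentiating again gives
$$\|\nabla^2\zeta^j\|\le|w_0|\|\nabla^2\zeta^{j-1}\|+8J^2\alpha^2\le8J^3\alpha^3.$$
Hence $\|\nabla^2E\|\le1/\eta$ there. Consider the longest initial part of a nonzero step that lies in the sublevel set. Taylor's formula gives a strict decrease at its end, so it is the whole step, and (3) follows. The last claim follows from $\lambda\|w\|^2\le E(w)$. ∎

A *relay* consists of circuits for a map $S$ on $\{0,\dots,M-1\}$ and for membership in subsets $A_0,\dots,A_M$, such that $0\in A_0$ and $S(A_j)\subseteq A_{j+1}$. Its solutions are the elements of $A_M$.

LOCALOPT gives a relay as follows. Let $S$ fix the solutions and send every other node to its neighbor. Let $A_j$ consist of the solutions and the nodes of potential less than $M-j$. From now on we work with an arbitrary relay.

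Let $\chi(\tau)=10\tau^3-15\tau^4+6\tau^5$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Put

$$\beta(\tau)=\chi(3+10\tau)\chi(3-10\tau),\qquad q(\tau)=\tfrac1{5M}+\big(1-\tfrac1{5M}\big)\chi(5\tau).$$

Thus $\beta=1$ for $|\tau|\le0.2$, $\beta=0$ for $|\tau|\ge0.3$, and $\beta(\tau)+\beta(\tau-\frac12)=1$ on $[0,\frac12]$. For $x=(t,x_1,x_2)$ and even $j$, set

$$U_j(x)=\sum_{i\in A_j}\beta(x_1-i)\,\beta\big(q(t-j/2)(x_2-S(i))\big).$$

For odd $j$, exchange $x_1$ and $x_2$. Finally, define

$$U=\sum_{j=0}^{M-1}\beta(t-j/2)U_j+\chi\big(3+10(t-M/2)\big)U_M\in[0,1].$$

**Lemma 2.** *One can construct in polynomial time an arithmetic circuit for a polynomial $V$, with gate values at most $2^{\rm poly}$ on the cube $[-M^3,M^3]^3$, such that*

$$f(x)=16V(x)^2+\big(\tfrac t{2M}-3\big)^2+M^{-5}(x_1^2+x_2^2) \tag{4}$$

*has the following properties.*

*(i) $|f(0)-9|\le0.01$, and $f\le12$ implies $U>0$.*

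*(ii) If $2\le f\le12$, then $\|\nabla f\|\ge M^{-5}$.*

*(iii) If $f<7$, then $t>0.6M$ and the integer nearest to $x_1$ lies in $A_M$.*

**Proof.** Where $U>0$ we have $|x_1|,|x_2|\le3M$. We claim that each such point admits a vector $d$ with first coordinate 1, $\|d\|\le CM^2$ and $d\cdot\nabla U\ge0$.

Suppose $|t-j/2|\le0.2$, or $j=M$ and $t\ge M/2$. Then $U$ agrees with $U_j$ to first order. For even $j$, let $i$ index the only nonzero summand and take $d=(1,0,-(q'/q)(x_2-S(i)))$. This gives $d\cdot\nabla U=0$. Odd $j$ is symmetric.

Otherwise $0.2<t-j/2<0.3$ for some $-1\le j<M$, where we put $U_{-1}=0$. Here $U=\beta U_j+(1-\beta)U_{j+1}$ with $\beta$ decreasing in $t$, and $U_j,U_{j+1}$ are locally independent of $t$. Since $S(A_j)\subseteq A_{j+1}$ and $q(t-(j+1)/2)=1/(5M)$, we have $U_j\le U_{j+1}$. So $d=(1,0,0)$ works.

Let $f_0$ be (4) with $1-U$ in place of $V$. Then $f_0(0)=9$, and $f_0\le13$ implies $U\ge0.09$. Suppose $1.5\le f_0\le13$.

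- If $t\le4M$, then $d\cdot\nabla f_0\le-1/M+O(M^{-2})$.
- If $t\ge8M$, then $\partial_tf_0\ge1/M$.
- Otherwise $U=\beta(x_1-i)\beta(x_2-S(i))\in[0.09,0.85]$, so $\|\nabla f_0\|\ge c$.

In every case $\|\nabla f_0\|\ge M^{-4}$. Also, $f_0<7.1$ forces $t>0.6M$ and $U=U_M>0$. Since $f\le12$ confines $x$ to the cube for any $V$, it suffices to approximate $1-U$ there in $C^1$ to a prescribed accuracy $2^{-\rm poly}$.

First, $U$ has an exact circuit of polynomial size with gates $+,\times,\chi$. To evaluate $\sum_{0\le i<2^e}\beta(\tau-i)\Psi(i)$, compute in decreasing order of $l<e$

$$d_l=\chi\Big(3+5\big(\tau-2^l-\textstyle\sum_{l'>l}2^{l'}d_{l'}\big)\Big),\qquad \hat\imath=\sum_l2^ld_l.$$

If $\tau$ is within $0.4$ of an integer in the range, the $d_l$ are its bits. Evaluate $\Psi$ from them, arithmetizing Boolean gates by $yz$ and $1-y$. Multiply the result by $\beta(\tau-\hat\imath)\big(1-\chi(2^{e+5}\sum_l d_l(1-d_l))\big)$. When this factor is nonzero, $\hat\imath$ is within $1/16$ of an integer in the range, so the bits are exact. The sum is therefore computed correctly for every $\tau$. Apply this to the sums over $i$, over even $j$, and over odd $j$.

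Second, let $\psi_i$ be the $i$-fold iterate of $(3\tau-\tau^3)/2$ on $[-1,1]$. From $1-\psi_{i+1}^2\le(1-\psi_i^2)^2$ we obtain

$$1-\psi_i^2\le e^{-2^i\tau^2},\qquad 0\le\psi_i'\le(3/2)^ie^{-(2^i-1)\tau^2}.$$

Hence $\tau^2|\psi_i-\operatorname{sgn}\tau|$ and $\tau^2\psi_i'$ are at most $(3/4)^i$. The polynomial pieces of $\chi$ differ by multiples of $\tau^3$ and $(\tau-1)^3$. Replacing their indicator functions by rescaled copies of $(1+\psi_i)/2$ thus approximates $\chi$ in $C^1[-A,A]$ within $A^{O(1)}(3/4)^i$.

On the cube, all exact gates and their gradients are at most $2^{\rm poly}$. Errors therefore grow through the circuit by a factor at most $2^{\rm poly}$, and a polynomial value of $i$ suffices. ∎

Write $B=e^{3\ell}$ and $R(u)=\|u\|^2+\|u\|^4$.

**Lemma 3.** *One can construct in polynomial time an integer $K\in[B,2^{\rm poly}]$ and a rational polynomial $F(u)$ of degree at most four, whose first three variables are $x$, with the following properties.*

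*(i) $F<0$ implies $f(x)<7$. Also, $F\le B$ implies $f(x)\le12$ and $\|u\|\le K$.*

*(ii) $40\le F(0)\le50$, and $|F(u)-F(0)|+|u\cdot\nabla F(u)|\le1+KR(u)$.*

*(iii) Let $\varphi\ge0$. At any point where $F+\varphi R\le B$ and $\|\nabla(F+\varphi R)\|\le1/K$, we have $F\le600+\varphi R$. If also $\varphi\le1/K$, then $F\le-20$.*

**Proof.** Let $K_0\in[M^5,2^{\rm poly}]$ bound $\|\nabla f\|$ on the cube. Take $\nu\ge10\ell$ of polynomial size with $2^\nu\ge192K_0^2$. Extend the circuit of Lemma 2 by one gate for (4), by $\nu$ squarings, and by one addition, so that it computes

$$H=f+(f/10)^{2^\nu}.$$

Introduce variables $z_1,\dots,z_g$ for the gates. Let $r_i$ be $z_i$ minus the expression, of degree at most two in earlier variables, that defines gate $i$. Set

$$F=\Lambda\|r\|^2+z_g^2-36.$$

Here $\Lambda$ is chosen larger than a fixed power of all the bounds $2^{\rm poly}$ below, none of which depends on it. Note that $(x,r)$ is a global polynomial coordinate system.

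Suppose $F\le B$. Then $|z_g|\le B$ and $\|r\|^2\le(B+36)/\Lambda$. The variables for $f$ and for the squarings are at least $-\|r\|$. Reading the chain backward shows that they are at most $B+1$. The variable for $f$ is at most 11, since otherwise the squarings would exceed this bound.

By (4), $x$ lies in the cube. So the earlier variables are within $2^{\rm poly}\|r\|$ of their exact values, and all variables are at most $2^{\rm poly}$. By induction over the gates, they remain so on the segment from $(x,r)$ to $(x,0)$. Let $K_1=2^{\rm poly}$ bound $x$, $z$ and the first two derivatives of $z$ with respect to $(x,r)$ on all such segments.

Use the variables $u=(x,(z-z^\circ)/K_1)$. Here $z^\circ$ is a rational approximation to the gate values at $x=0$, accurate enough that $\Lambda\|r\|^2\le1$ at $u=0$. Then $\|\partial u/\partial(x,r)\|\le2$ wherever $F\le B$. Properties (i) and (ii) now hold for a sufficiently large $K\ge\Lambda$ of polynomial bit length.

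For (iii), note that $\varphi R\le B+36$, and hence $\varphi\|\nabla R\|\le2^{\rm poly}\sqrt\varphi$.

*Case $\varphi\ge\Lambda^{2/3}$.* Then $\|u\|\le2^{\rm poly}\Lambda^{-1/3}$, so $z_g^2\le100$ and $|u\cdot\nabla z_g^2|\le1$. Let $r^{(2)}$ be the quadratic part of $r$ as a function of $u$. Since $u\cdot\nabla r=r-r(0)+r^{(2)}$,

$$u\cdot\nabla(\Lambda\|r\|^2)\ge\Lambda\|r\|^2-\Lambda\|r^{(2)}-r(0)\|^2\ge\Lambda\|r\|^2-2.$$

As $u\cdot\nabla R\ge0$, the gradient hypothesis gives $\Lambda\|r\|^2\le4$. Thus $F\le600$.

*Case $\varphi<\Lambda^{2/3}$.* The derivative with respect to $r$ gives $\Lambda\|r\|\le2^{\rm poly}\Lambda^{1/3}$. Hence $\Lambda\|r\|^2\le1$ and $F\le H(x)^2-34$. The derivative with respect to $x$ gives

$$H\|\nabla H\|\le1/K_0+\varphi\|\nabla R\|. \tag{5}$$

If $H<24$, then $F\le600$. If $H\ge24$, then $10<f\le12$, so $\|x\|\ge1/(2K_0)$ and $\|\nabla R\|\le4R/\|u\|\le8K_0R$. Lemma 2(ii) gives $\|\nabla H\|\ge2^\nu H/(24K_0)$, and (5) yields $H^2\le1+\varphi R$.

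Finally, if $\varphi\le1/K$, the right side of (5) is less than $2/K_0$. By Lemma 2(ii) this forces $f<2$, so $F\le-20$. ∎

Let $k$ be the least integer with $2^k\ge K^6$, and define

$$p(\theta,u)=F(u)+(\theta/\ell)^{2k}R(u)+(\theta/\ell)^2,\qquad y=e^\theta p. \tag{6}$$

**Lemma 4.** *(i) If $|\theta|\ge2\ell$, then $p\ge39+4^kR/2$.*

*(ii) If $\theta\le-2\ell$, then $\partial_\theta p\le0$ and $p\le52+\theta^2+u\cdot\nabla_up$.*

*(iii) If $|\theta|\le2\ell$, $|y|\le e^{\ell/4}$ and $\|\nabla_up\|\le1/K$, then*
$$\partial_\theta y\ge1\qquad\text{or}\qquad\partial_\theta y\le-|y|/2+e^{-\ell/4}.$$

**Proof.** Put $\varphi=(\theta/\ell)^{2k}$. When $|\theta|\ge2\ell$ we have $\varphi\ge4^k\ge2K$, so (i) and (ii) follow from Lemma 3(ii).

In (iii), Lemma 3(iii) applies, and $\partial_\theta y=y+e^\theta(\varphi'R+2\theta/\ell^2)$. There are three cases.

- If $\theta\ge\ell/2$, then $\partial_\theta y\ge e^{\ell/2}/\ell-e^{\ell/4}\ge1$.
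- If $|\theta|\le\ell/2$, then $\varphi\le1/K$, and both $\varphi R$ and $|\varphi'|R$ are at most 1. Thus $p\le-18$ and $\partial_\theta p\le2$, which gives $\partial_\theta y\le-|y|/2$.
- If $\theta\le-\ell/2$, then $\partial_\theta p\le-(k/\ell)\varphi R\le-3\varphi R$. For $y\le0$ this gives $\partial_\theta y\le-|y|$. For $y>0$, the bound $p\le604+2\varphi R$ gives $\partial_\theta y+y/2\le906e^{-\ell/2}$. ∎

The next lemma is the main tool. Its cancellations must hold over an interval of values of $w_0$, because $w_0$ is trained too.

**Lemma 5.** *There are absolute constants $c_1,c_2$ such that the following holds for large $N$, with $\delta=N^{-c_1N}$. Let $Q(h,w')$ be a real form of degree five in $P\le N$ variables $w'$. Suppose its coefficients are holomorphic in $h$ and bounded by $2^N$ for $|h|\le\frac12$.*

*Then there is a sequence of at most $N^{c_2}$ inputs, each of norm at most $2^{-N}$, whose final state $X$, from state 0 and with $w_0=1+h$, satisfies*

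$$\|\delta^{-5}X-Q\|_{C^1}\le2^{-N}\quad\text{on }\ |h|\le N^{-c_2},\ \|w'\|\le N.$$

*The inputs can be computed from the first $N$ Taylor coefficients of $Q$ in $h$, in time polynomial in $N$ and the number of digits required.*

**Proof.** Let $L=N^5$ and $\Phi(z)=L^{-2}\sum_{i,j=0}^{L-1}z^{i-j}$. On the unit circle, this normalized Fejér kernel lies in $[0,1]$ and has mean $1/L$. Write

$$(1-\Phi(z))^N=\sum_{|j|\le D}s_jz^j,\qquad D=N(L-1).$$

The sequence $s_j$ is symmetric, and the sum vanishes to order at least $N$ at $z=1$. Since $0\le1-(1-\Phi)^N\le N\Phi$, we have $|s_0-1|\le N/L$, and $|s_j|\le N/L$ for $j\ne0$. Therefore $\sum_{j\ne0}|s_j|^{5/3}\le2N^{-2/3}$. Using real odd roots,

$$\sum_js_j^5\ge\tfrac12,\qquad\sum_js_j^{5/3}\ge\tfrac12. \tag{7}$$

Put $a=1+h$. Every state is an odd power series in $w'$ whose coefficients are polynomials in $h$. We first calculate modulo $h^N$.

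*Cancelling degree one.* For a linear form $\tau$ in $w'$, a *pulse* feeds the values $(s_j-s_{j-1})\tau$ for $j=-D,\dots,D+1$, where $s_j=0$ for $|j|>D$. Let $L_1$ be its length. The linear part of its output is $(a-1)a^D\sum_j s_ja^{-j}\tau\equiv0$. So a pulse maps a state $\zeta$ of order at least three to $a^{L_1}\zeta+g_3(h)\tau^3$, up to terms of order five, for some polynomial $g_3$.

*Cancelling degree three.* A *block* concatenates the pulses for $s_i^{1/3}\tau$, $i=-D,\dots,D$. Let $L_2$ be its length. Its cubic coefficient is $g_3(h)\sum_is_ia^{L_1(D-i)}\equiv0$. So a block maps a state $\zeta$ of order at least five to

$$a^{L_2}\zeta+g_5(h)\tau^5 \tag{8}$$

up to terms of order seven. Here $g_5$ is its quintic coefficient from state 0.

*Degree five survives.* At $h=0$, let $e_j\tau$ be the linear part of the $j$-th argument of tanh within a block. Apart from separating zeros, $(e_j)$ is the palindrome $(s_i^{1/3}s_l)_{i,l}$, and $\sum e_j^3=0$. The $j$-th argument equals $e_j\tau-\frac13\tau^3\sum_{i<j}e_i^3+O(\tau^5)$. From $\tanh z=z-\frac13z^3+\frac2{15}z^5+\cdots$ we get

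$$g_5(0)=\frac2{15}\sum_je_j^5+\frac13\sum_{i<j}e_i^3e_j^2.$$

Reversing the palindrome shows that the last sum is half of $\sum_{i\ne j}e_i^3e_j^2=-\sum_j e_j^5$. By (7),

$$g_5(0)=-\frac1{30}\sum_je_j^5\le-\frac1{120}. \tag{9}$$

*Assembling $Q$.* For complex $|z|\le\frac12$ we have $|\tanh z|\le|z|(1+|z|^2)$. Consequently, in a sequence of length $L'$ with $|h|\le1/L'$ and fed values of modulus at most $1/(20L'^2)$, all states are holomorphic and bounded by $1/L'$. By Cauchy's estimates and (9), $|g_5|\ge1/240$ on a disc of radius $N^{-O(1)}$.

By polarization, $Q=\sum_\nu q_\nu(h)\tau_\nu^5$, with $N^{O(1)}$ integer linear forms $\tau_\nu$ of bounded coefficients and with $|q_\nu|\le2^{O(N)}$. Put $z=a^{L_2}$. For each $\nu$, use $N$ consecutive blocks, with the forms $\alpha_{\nu i}^{1/5}\tau_\nu$ for $i=N-1,\dots,0$. Let $l_\nu$ be the number of blocks that follow them. By (8), the total quintic term is congruent to $Q$ provided

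$$\sum_{i<N}\alpha_{\nu i}z^i\equiv z^{-l_\nu}q_\nu(h)/g_5(h)\pmod{(z-1)^N}.$$

We take the left side to be the Taylor polynomial of the right side at $z=1$. Cauchy's estimates give $|\alpha_{\nu i}|\le N^{O(N)}$.

*Scaling.* There is now an absolute integer $c\ge1$ with the following properties, where $r_0=N^{-cN}$. The sequence has length at most $N^c$, and its inputs have norm at most $1/r_0$. Its output is holomorphic and bounded by 1 for $|h|\le N^{-c}$, $\|w'\|\le r_0$.

Multiply all inputs by $\delta=r_0^4$. The parts of $X-\delta^5Q$ of degrees 1, 3 and 5 are divisible by $h^N$. Apply Schwarz's lemma to them and Cauchy's estimate to the remainder. For complex $|h|\le2N^{-22c}$ and $\|w'\|\le2N$, this gives

$$|\delta^{-5}X-Q|\le3\delta^{-5}(2N^{-21c})^N+2\delta^2(2N/r_0)^7\le4\cdot2^Nr_0.$$

One more application of Cauchy's estimate proves the lemma with $c_1=4c$ and $c_2=22c$. The construction uses only arithmetic on truncated series and extraction of roots, which take polynomial time. ∎

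From now on write $w=(a,b,v)$, where $a=w_0$ and $b=w_1$. A *square wave* consists of $T$ periods with fed values $(b,0,-b,0)$ and targets $(s,s,-s,-s)$. Let $G(a,b,\zeta)$ be its contribution to (1) from initial state $\zeta$, plus $\lambda(a^2+b^2)$. Put $G(a,b)=G(a,b,0)$ and $G_0=2s^2T$, and define the compact set

$$\Sigma=\{(a,b):|a|\le1,\ G(a,b)\le0.995G_0\}.$$

**Lemma 6.** *Let $0<s\le0.1$. The following hold for all large $T$.*

*(i) On $\Sigma$ we have $a>-1$ and $b>0$. At a point of $\Sigma$ with $G_b=0$ we have $G_a<0$, and if also $a=1$, then $G\le s^4G_0$. Moreover, $G(1,2s)\le s^4G_0$.*

*(ii) $G(a,0,\zeta)\ge0.999G_0$ for all real $a$ and $|\zeta|\le1$.*

*(iii) $G_b(a,b)\le-sT$ for $|a|,|b|\le s/10$.*

**Proof.** (i) Let $|a|\le1$. If $|b|\ge2$, each period costs at least $\frac12(\tanh1-s)^2>2s^2$, so we may assume $|b|\le2$.

The map $\zeta\mapsto-\tanh(a\tanh(a\zeta+b))$ strictly decreases distances on $[-1,1]$. The states therefore tend to a cycle $(z_1,z_2,-z_1,-z_2)$, where

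$$z_2=\tanh(az_1),\qquad b=\operatorname{artanh}z_1+a\tanh(az_1).$$

By Dini's theorem the convergence is uniform in $(a,b)$. Hence $G/T$ tends uniformly to $\bar G=(z_1-s)^2+(z_2-s)^2$. For $b\neq0$ the multiplier of the cycle has modulus less than 1. So the convergence is in $C^1$ on compact sets that avoid $b=0$.

Since $\partial b/\partial z_1>0$, we may use $(a,z_1)$ as coordinates. We have $\bar G-2s^2=z_1^2+z_2^2-2s(z_1+z_2)$. This is nonnegative if $z_1\le0$. It is also nonnegative if $a=-1$, because then $|z_1+z_2|\le|z_1|^3/3$.

For $z_1>0$, the equation $\bar G_b=0$ reads
$$z_1-s+a(1-z_2^2)(z_2-s)=0.$$
It forces $z_2<s$, since otherwise $a>0$ and $z_1>z_2\ge s$. Thus $\bar G_a=2(z_2-s)z_1(1-z_2^2)<0$.

If $a=1$, either of the conditions $\bar G_b=0$ and $b=2s$ gives $\tanh s\le z_1\le\operatorname{artanh}s$, and hence $\bar G\le s^6$. Statement (i) follows by $C^1$ convergence on the compact set $\{\bar G\le0.998\cdot2s^2\}$.

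(ii) For $b=0$, the odd-indexed states form a monotone sequence in $[-1,1]$, and so do the even-indexed ones. The targets alternate along each, so $|\sum O^j\zeta^j|\le4s$. Thus $G\ge G_0-4s$.

(iii) Here $|\zeta^j|\le s/9$, and $\partial_b\zeta^j$ is within $0.02$ of the pattern $(1,0,-1,0)$. Each period contributes at most $-1.4s$ to $G_b$, which outweighs the penalty for large $T$. ∎

We can now prove the theorems.

**Proof of Theorem 1.**

*Step 1: the training sequence.* Fix a rational $0<s\le0.1$ with $s^4\le\rho/1000$, and fix $T$ as in Lemma 6. Let $N\ge\ell^2$ be a sufficiently large polynomial in $\ell$. Set $\gamma=N^{-c_3}$ with an integer $c_3\ge\max(c_2+1,5/\kappa)$, and set $a_0=1+\gamma$. Let $n$ be the least integer with $\sqrt\gamma\,a_0^{-n}\le\delta^5$. Then $n\gamma\asymp N\ln N$. Define

$$\theta=n\ln(|a|/a_0),\qquad u=K^2v/b.$$

With $a=1+h>0$, the expression $Q=\sqrt\gamma\,a_0^{-n}\delta^{-5}\,b^5p(\theta,u)$ is a quintic form in $(b,v)$. Its coefficients extend holomorphically to $|h|\le\frac12$, where they are at most $n^{2k}2^{\rm poly}\le2^N$. So Lemma 5 applies. The sequence has four stages.

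| Stage | Fed values | Targets |
|---|---|---|
| I | $\delta_0b$, then $N^2n$ zeros | 0 |
| II | the sequence of Lemma 5 for $Q$ | 0 |
| III | $n$ zeros | $O_1,\dots,O_n$ |
| IV | the square wave | $\pm s$ |

Here $\delta_0=\delta^6(a_0^ne^{2\ell})^{-N^2}$. The total length satisfies $N^2n\le J\le N^4/\gamma$, so $2\gamma\le J^{\kappa-1}$.

To define the $O_i$, we use the inequalities $|z|e^{-z^2/3}\le|\tanh z|\le|z|$ and $e^{-z^2}\le\tanh'z\le1$. Along any run of zero inputs with $|a|\le C$ and $\sum\zeta_i^2\le C$, they give

$$|\zeta_i|\asymp|a|^i|\zeta_0|,\qquad|\partial\zeta_i/\partial\zeta_0|\asymp|a|^i. \tag{10}$$

Let $X$ be the state entering Stage III. For $1\le a\le1+2\gamma$, put $Y=a^nX/\sqrt\gamma$ and $\pi_i=\sqrt\gamma\,a^{i-n}$. Denote the states of that stage by $\zeta_i(a,Y)$. As long as their squares have bounded sum, (10) reads

$$\zeta_i\asymp Y\pi_i,\qquad\partial_Y\zeta_i\asymp\pi_i. \tag{11}$$

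We always have $\sum\pi_i^2\ge c$, and $\sum\pi_i^2\le C$ when $a\ge1+\gamma/2$.

Set $O_i=\zeta_i(a_0,Y^*)$, where $Y^*<0$ is found by bisection so that

$$\Gamma:=\tfrac12\textstyle\sum_iO_i^2\in[0.004G_0,\ 0.005G_0].$$

By (11), such a $Y^*$ exists and $|Y^*|\asymp1$. Now $E(0)=G_0+\Gamma$. Taking $\bar w=(1,2s,0,\dots,0)$ gives Conclusion (b).

On bounded sets of weights, $E$ and $\nabla E$ depend on the data with Lipschitz constant $2^{O(J)}$. Rounding the data to polynomially many digits therefore changes them negligibly, and gives (A1). The estimates below absorb such errors, so we calculate with the unrounded data.

*Step 2: the location of $\Omega$.* Let $w\in\Omega$. Then $E(w)\le0.995G_0$. Hence $\|w\|\le C$, and the squares of all states have bounded sum.

Applied to Stage I, (10) gives $|a|^{N^2n}|\tanh(\delta_0b)|\le C$. If $\theta\ge3\ell$, then $|b|\le C\delta^{-6}e^{-N^2\ell}=o(1)$, contrary to Lemma 6(ii). Therefore $|a|\le a_0e^{3\ell/n}\le1+2\gamma$, which proves (A2).

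Since $|a|\le1+o(1)$ and $n\to\infty$, the last state of Stage III is $o(1)$. So $(a,b)$ is within $o(1)$ of $\Sigma$. In particular, $b\ge c$ and $a>-1$. By Lemma 6(i) and compactness, no sequence of such points can satisfy both

$$G_b=o(1)\qquad\text{and}\qquad G_a\ge-o(1). \tag{12}$$

If $|a|\le1$, the states in Stages I–III and their gradients are negligible. Thus, for bounded $w$ and up to negligible errors in value and gradient,

$$E=\Gamma+G(a,b)+\lambda\|v\|^2\qquad(|a|\le1). \tag{13}$$

Now let $w\in\Omega$ have $a>1$. By (11), $|Y|\le C$. Stage I ends in a positive state, and the output of Stage II increases with its initial state. If $\theta\ge2\ell$, Lemmas 4(i) and 5 would therefore give $Y\ge ce^{2\ell}$. Hence $\theta<2\ell$.

The states of Stage I and their gradients are then at most $\delta^6\,{\rm poly}$, and those of Stage II are negligible. Lemma 5 yields

$$Y=e^\theta\big(b^5p(\theta,u)+\varepsilon\big),\qquad|\varepsilon|+\|\nabla\varepsilon\|\le C2^{-N}. \tag{14}$$

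Up to negligible errors in value and gradient,

$$E=\tfrac12\textstyle\sum_i(\zeta_i-O_i)^2+G(a,b,\zeta_n)+\lambda\|v\|^2. \tag{15}$$

*Step 3: Conclusion (d).* We have $s^4G_0\le\rho\Gamma/4$. By (13) and Lemma 6(i),

$$\Gamma-o(1)\le E(\bar w)\le(1+\rho/4)\Gamma+o(1)\le E(0)/100. \tag{16}$$

Suppose $E(w)\le(1-\rho)E(\bar w)$. Then $w\in\Omega$ and $E(w)\le\Gamma-c$, so $a>1$ by (13).

If $p\ge0$, then by (14) the negative parts of all $\zeta_i$ are negligible. As $O_i<0$, (15) would give $E(w)\ge\Gamma-o(1)$. Hence $F(u)\le p<0$. By Lemmas 3(i) and 2(iii), rounding the second coordinate of $K^2v/b$ gives an element of $A_M$.

*Step 4: Assumption (A3).* Consider any sequence of instances with $\ell\to\infty$, and points $w\in\Omega$ with $\|\nabla E(w)\|^2<1/J$. By (16), it suffices to prove that $E(w)\le s^4G_0+o(1)$. We pass to subsequences freely.

If $a\le1$, then (13) gives (12), which is impossible. So $a>1$. Let $\mu$ be the derivative of (15) with respect to $Y$, with $a,b,v$ held fixed:

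$$\mu=\textstyle\sum_i(\zeta_i-O_i)\partial_Y\zeta_i+O(\sqrt\gamma). \tag{17}$$

Then $|\mu|\le{\rm poly}$. The chain rule and Euler's identity give, up to negligible errors,

$$\nabla_vE=\mu\nabla_vY+2\lambda v,\qquad\partial_bE=G_b+\frac\mu b\big(5Y-v\cdot\nabla_vY\big). \tag{18}$$

*Case 1: $\theta\le-2\ell$.* By Lemma 4(i), $Y>0$. Since $\zeta_i-O_i\ge|O_i|$, (11) and (17) give $\mu\ge c$. Lemma 4(ii) gives $Y\le v\cdot\nabla_vY$ up to a negligible error. Up to another such error, (18) gives

$$\mu\,v\cdot\nabla_vY\le\frac{\|v\|}{\sqrt J}-2\lambda\|v\|^2\le\frac1{8\lambda J}.$$

Hence $\mu Y$ and $\mu\,v\cdot\nabla_vY$ are $O(1/J)$, and so $G_b=o(1)$.

The weight $a$ acts on Stage III both directly and through $X$. With $X$ fixed, $0\le\partial_a\zeta_i\le ia^iX\le CnY\partial_Y\zeta_i$. The direct action therefore contributes at most $Cn\mu Y=O(n/J)=o(1)$ to $\partial_aE$. The action through $X$ contributes $\mu e^\theta\big(\frac nab^5\partial_\theta p+\partial_a\varepsilon\big)$, whose positive part is negligible by Lemma 4(ii). Thus $\partial_aE\le G_a+o(1)$. This gives (12), so Case 1 cannot occur.

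*Case 2: $|\theta|\le2\ell$.* Now $a-a_0=O(\ell/n)=o(\gamma)$. We first bound the dependence of the states on $a$ at fixed $Y$. For $Y\ne0$, put $\Theta_i=\partial_a\ln|\zeta_i(a,Y)|$. Then

$$\Theta_0=-\frac na,\qquad\Theta_{i+1}=\frac{2a\zeta_i}{\sinh(2a\zeta_i)}\Big(\Theta_i+\frac1a\Big).$$

The fraction lies in $[1-C\zeta_i^2,1]$. Therefore $|\Theta_i+(n-i)/a|\le C\sum_l(n-l)\zeta_l^2\le C/\gamma$. With (11), this gives

$$\big\|(\partial_a\zeta_i)_{i\le n}\big\|\le C|Y|/\gamma, \tag{19}$$

uniformly for bounded $Y$ and $1+\gamma/2\le a\le1+2\gamma$.

In particular, the vector $(\zeta_i(a,Y^*))_i$ is within $o(1)$ of $(O_i)_i$. By (11) and (17),

$$\textstyle\sum_i(\zeta_i-O_i)^2\le C(Y-Y^*)^2+o(1),\qquad\mu=c'(Y-Y^*)+o(1)\quad\text{with }c'\asymp1. \tag{20}$$

By (14), $|y|\le C$, so $F\le p\le B$. Lemma 3(i) gives $\|v\|\le C/K$, which is negligible. From (18),

$$\mu\nabla_vY=o(1),\qquad G_b+5\mu Y/b=o(1). \tag{21}$$

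Suppose that $Y-Y^*$ stays away from 0. Then so does $\mu$. By (14) and (21), $\|\nabla_up\|\le Ce^{2\ell}/K^2\le1/K$, so Lemma 4(iii) applies. By (14) and (19),

$$o(1)=\partial_aE=G_a+\mu\frac nab^5\,\partial_\theta y+O(|Y|/\gamma)+o(1). \tag{22}$$

Since $n\gamma\to\infty$, this gives $|\partial_\theta y|\le O(1/n)+o(1)|Y|$. The first alternative of Lemma 4(iii) is thus excluded, and the second gives $Y=O(1/n)$.

It follows that $|Y|/\gamma=o(1)$, and that $\mu>0$ because $Y^*\le-c$. The positive part of $\partial_\theta y$ is negligible, so (22) gives $G_a\ge-o(1)$. Also, (21) gives $G_b=o(1)$. This is (12) again, a contradiction.

Therefore $Y-Y^*=o(1)$. By (20), the error of Stage III and $\mu$ are both $o(1)$. By (21), $G_b=o(1)$. Since $a\to1$, Lemma 6(i) and (15) give $E(w)\le s^4G_0+o(1)$. This proves (A3), and with it Conclusion (a).

*Step 5: Conclusion (c).* In $\Omega$, until the error falls below $\rho E(\bar w)$, each step decreases it by at least $\eta/(2J)$, by (3) and (A3). Gradient flow decreases it at rate at least $1/J$.

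It remains to treat $w^0=0$. On the ball $\|w\|\le s/10$, (13) and Lemma 6(iii) give $\|\nabla E\|\ge sT/2$. The iterates must leave this ball. By (3), the error has then fallen by at least
$$\frac12\cdot\frac s{10}\cdot\frac{sT}2=\frac{G_0}{80}>\frac{E(0)}{100}.$$
So they have entered $\Omega$. The flow does the same in time $O(1)$. ∎

**Proof of Theorem 2.** (a) Start from $\bar w$ and apply Lemma 1 with $\alpha=J^c$. We may take $1/\eta=J^{O(1)}$. Round each iterate to a grid of polynomial bit length, fine enough that every step with $\|\nabla E\|^2\ge1/J$ still decreases $E$ by $\eta/(4J)$. Since $E(\bar w)\le J$, (A3) shows that the error falls below $\rho E(\bar w)$ within $J^{O(1)}$ steps.

(b) Hardness is Theorem 1. For membership, apply Lemma 1 with $\alpha=\max(1,J/\lambda)^{J/2}$, so that $\eta$ has polynomially many bits. Take as nodes the points of a grid as in (a), inside a box containing $\{E\le E(0)\}$.

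Let the potential approximate $E$ within $\min(\eta/J,E(0))/100$, rescaled to integers. If this approximation exceeds $E(0)/2$, let the neighbor be the rounded vector $\bar w$. Otherwise let it be the rounded gradient step. Every local optimum lies in $\Omega$ and has $\|\nabla E\|^2<1/J$. By (A3), its error is below $\rho E(\bar w)\le(1-\rho)E(\bar w)$. ∎

**Proof of Theorem 3.** Apply the construction to the relay with $S(i)=(i+1)\bmod3$ and $A_j=\{j\bmod3\}$. Then $J=(\log M)^{O(1)}$.

The path starts with $\theta<-2\ell$. By Step 3 and Lemma 4(i), it ends with $|\theta|<2\ell$ and $F<0$, and hence with $t>0.6M$. Consider its part after the last point with $\theta=-2\ell$. There $a>1$ and $|y|\le C$, so $F\le p\le B$. By Lemmas 3(i) and 2(i), $U(x)>0$ along this part. At its first point, Lemma 4(i) gives $\|u\|\le1$.

Since $b>0$ on $\Omega$, the map $w\mapsto u=K^2v/b$ sends segments to segments. So $x$ traces a polygonal path in $\{U>0\}$ that meets each of the planes $t=1,\dots,M/2-1$.

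On such a plane, $U>0$ forces $x_1$ to be within $0.3$ of $2t\bmod3$. No four consecutive values of this sequence are monotone, so one segment meets at most three of the planes. The path therefore has at least $(M/2-1)/3\ge2^{J^c}$ segments. ∎

## 5. Numerical Example

We report no training experiments, since the sequences of Theorem 1 are far too long to simulate. The cancellation behind (9) can, however, be checked by hand. Take $w_0=1$ and $r=2^{1/3}$, and feed the four values $\tau,\ -(1+r)\tau,\ (1+r)\tau,\ -\tau$.

**Table 1. Taylor Coefficients of the States**

| State | $\tau$ | $\tau^3$ | $\tau^5$ |
|---|---|---|---|
| $\zeta^1$ | $1$ | $-1/3$ | $2/15$ |
| $\zeta^2$ | $-r$ | $1/3$ | $(2+r^2)/15$ |
| $\zeta^3$ | $1$ | $0$ | $(r^2-1)/15$ |
| $\zeta^4$ | $0$ | $0$ | $(r^2-1)/15$ |

The nonzero linear coefficients form the palindrome $(1,-r,1)$, whose cubes sum to zero. The output has no linear or cubic term. Its quintic coefficient is $-\frac1{30}(2-r^5)\approx0.0392$, in agreement with the identity in (9). Lemma 5 makes the same cancellation hold to high order in $w_0-1$.
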